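\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tk}{\tau^{\otimes k}}

\title{An entropic quantum central limit theorem\\ for arbitrarily many output modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum central limit theorem of Cushen and Hudson describes a fixed number of output modes of a large interferometer. We prove an entropic version that is uniform in the number of modes kept. Let $n$ independent single-mode states, with a common thermal Gaussification of positive temperature and uniformly bounded moments of all orders, enter any passive interferometer, and let $P$ be the $n\times n$ projector describing $k$ of its output modes. We show that the relative entropy of their joint state to the thermal state equals an explicit quadratic form in the input cumulants, up to a relative error that vanishes with $\max_jP_{jj}$ and an additive error $O(\sum_jP_{jj}^L)$, for any fixed $L$. No constant depends on $n$ or $k$. For identical non-vacuum Fock inputs, the entanglement entropy falls short of its thermal value by an amount comparable to $\sum_{ij}|P_{ij}|^4$, for every interferometer, and the ratio tends to $1/8$ as $\max_jP_{jj}\to0$. For these inputs, $k$ modes can become jointly thermal exactly when $k=o(n^{3/4})$, and a block of $k$ sites of a free bosonic chain relaxes in a time of order $k^{5/3}$. We also find the leading non-Gaussian term of the von Neumann Page curve of boson sampling, at positive filling and small subsystem fraction $x$. At unit filling the entropy per input mode is $2x\log2-x^4/8+o(x^4)$.
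\end{abstract}

\tableofcontents

\section{Introduction}

The classical central limit theorem holds in relative entropy, provided that this quantity is eventually finite~\cite{Barron}. Under moment assumptions, the leading term of the relative entropy is a quadratic expression in the cumulants of the summands~\cite{BCG}. The problem changes character when one looks at a growing number of linear combinations of the same variables, because the dependence on the dimension then becomes the main issue. Bounds of this type were obtained for log-concave variables by Bubeck and Ganguly~\cite{BG}.

\medskip
In quantum optics, linear combinations are formed by interferometers. By the theorem of Cushen and Hudson~\cite{CH}, if $n$ copies of a centred state $\rho$ of finite energy are mixed in an $n$-splitter, then the state $\rho^{\boxplus n}$ of the first output arm approaches the Gaussian state with the same second moments. Becker, Datta, Lami and Rouz\'e~\cite{BDLR} obtained rates of convergence in this theorem. The optimal rates, $n^{-1/2}$ in trace distance and $n^{-1}$ in relative entropy, were then established by Beigi and Mehrabi~\cite{BM} and, under essentially minimal moment assumptions, by Beigi, Goodarzi and Mehrabi~\cite{BGM}. Related theorems explain the local relaxation of free bosons after a quench~\cite{CDEO,CE}. All these results are designed for a subsystem of fixed size.

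\medskip
An $n$-splitter, however, has $n$ output arms. For a pure input their joint state is pure, so that they cannot all be thermal together. How many of them can, and what is the entropy of a large group of arms? For single photons this is the question of how entangled the output state of boson sampling~\cite{AA} is. The dependence of the average entanglement on the size of the subsystem, known as the Page curve~\cite{Page}, has been computed for squeezed Gaussian inputs~\cite{Iosue,Youm}, where it is determined by the covariance matrix. For Fock inputs there are exact formulae of exponential complexity for integer R\'enyi entropies, which have been evaluated numerically~\cite{Qiao,Kagamihara}. We are not aware of a sharp estimate of the von Neumann entropy of a large subsystem.

\medskip
In this paper we prove such an estimate. A family of $k$ output modes is described by an $n\times n$ projector $P$ of rank $k$. Put $p=\max_jP_{jj}$. If every input is in the Fock state $|N\rangle$, with $N\ge1$, our result for the joint state $\sigma$ of these modes reads
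\begin{equation}\label{eq:intro}
S(\sigma)=k\,g(N)-\Big(\frac18+O\big(p^{1-\delta}\big)\Big)\sum_{i,j=1}^n|P_{ij}|^4 .
\end{equation}
Here $g(N)$ is the entropy of a thermal mode, $\delta>0$ is arbitrary, and the implied constant depends only on $N$ and $\delta$. Moreover, the bracket stays between two positive constants even when $p$ is not small. The formula applies to subsystems of size proportional to $n$, for which $\sigma$ is nearly orthogonal to the thermal state and cannot be treated as a small perturbation of it.

\medskip
Equation~\eqref{eq:intro} is a special case of Theorem~\ref{thm:main}, which covers independent, possibly different inputs with a common thermal Gaussification and bounded moments of all orders. For Fock inputs, among others, we deduce that the threshold for joint thermalisation is $k\sim n^{3/4}$ for a Haar-random interferometer, that no interferometer does better, and that it is $k\sim n^{2/3}$ for consecutive arms of the $n$-splitter. We also obtain the leading non-Gaussian term of the Page curve of boson sampling at any positive filling, and we show that in the quench model of~\cite{CDEO} the relaxation time of a block of $k$ sites is of order $k^{5/3}$.

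\medskip
Three limitations should be stated. Our moment assumptions are stronger than those needed for a single arm in~\cite{BGM}. Each input port carries one mode. Finally, we determine the Page curve only asymptotically, for a small subsystem fraction.

\medskip
The proof combines Lindeberg's replacement method~\cite{Lindeberg} with entropy dissipation along the thermal attenuator semigroup, in the tradition of~\cite{Barron,KS,BM}. Modifying one input affects only one output mode. We show that the resulting change of entropy is an explicit linear term, plus an error that is \emph{quadratic} in the distance of that mode from being thermal and independent of the others. The weighted sum of these squared distances is in turn bounded by the relative entropy that we are trying to compute, and so the estimate closes on itself. The quadratic bound holds because a mode with bounded moments is effectively finite-dimensional. This is why no smoothness hypothesis is needed, much as no non-lattice hypothesis is needed in~\cite{BDLR}.

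\medskip\noindent
\textbf{Layout of the paper:} Section~\ref{sec:notation} contains the definitions, and Section~\ref{sec:main} the statements of all our results. The two entropy estimates just described are proved in Section~\ref{sec:entropy} and are combined in Section~\ref{sec:clt} to give the main theorem. Section~\ref{sec:opt} treats the matching lower bounds, and Section~\ref{sec:app} the applications.

\section{Notation and definitions}\label{sec:notation}

\subsection{States and entropies}

Logarithms are natural, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|$ are the trace, Hilbert--Schmidt and operator norms. We name a mode after its annihilation operator. The characteristic function of a trace class operator $X$ is $\chi_X(z)=\tr[X\exp\sum_l(z_la_l^\dagger-z_l^*a_l)]$. The \emph{Gaussification} $\rho_G$ of a state $\rho$ is the Gaussian state with the same first and second moments. For states of finite energy, $D(\rho\|\rho_G)=S(\rho_G)-S(\rho)$, where $D$ is the relative entropy and $S$ the von Neumann entropy. The thermal state with mean photon number $N>0$ is
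\[
\tau=(1-q)\,q^{a^\dagger a},\qquad q=\frac N{N+1},\qquad S(\tau)=g(N):=(N+1)\log(N+1)-N\log N .
\]

We use the following known facts. The Hellinger distance $\|\sqrt\omega-\sqrt\gamma\|_2$ between two states does not increase under channels, and~\cite{OP,PS}
\begin{equation}\label{eq:hell}
\|\sqrt\omega-\sqrt\gamma\|_2^2\le\|\omega-\gamma\|_1,\qquad
\|\sqrt\omega-\sqrt\gamma\|_2^2\le-2\log\tr[\sqrt\omega\sqrt\gamma]\le D(\omega\|\gamma).
\end{equation}
On finitely many modes, the entropy is continuous on sets of bounded energy. Furthermore, let $b$ be one mode and $R$ a finite collection of further modes. If two finite-energy states of $bR$ have the same marginal on $R$ and mean photon number at most $E$ in $b$, then
\begin{equation}\label{eq:winter}
|S(\omega)-S(\omega')|\le C_E\|\omega-\omega'\|_1^{1/2},
\end{equation}
where $C_E$ depends only on $E$. This is a weak form of Winter's continuity bound for the conditional entropy~\cite[Lemmas~17 and~18]{Winter}.

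For a state $\sigma$ of $bR$ we set
\[
H_b(\sigma):=\big\|\sqrt\sigma-\sqrt{\tau\otimes\sigma_R}\big\|_2 .
\]
For an operator $X$ on $bR$ we use the Sobolev norms $\|X\|_{(s)}:=\|(1+b^\dagger b)^sX(1+b^\dagger b)^s\|_1$, as in~\cite{BDLR}. A \emph{word} is a finite product of factors $b$ and $b^\dagger$. For a faithful state $\gamma$ we write $\cJ_\gamma(X):=\int_0^1\gamma^{1-x}X\gamma^x\,dx$. In finite dimension $\cJ_\gamma^{-1}$ is the derivative of the logarithm at $\gamma$, and $\tr[X\cJ_\gamma^{-1}(Y)]=\tr[\cJ_\gamma^{-1}(X)Y]$.

\subsection{Moments and cumulants}

\begin{Def}[Admissible inputs]\label{def:adm}
Fix $N_0>0$ and finite numbers $M_1,M_2,\dots$. Single-mode states $\rho_1,\dots,\rho_n$ are \emph{admissible} if, for some $N\ge N_0$ and all $j$ and $s$,
\[
\tr[\rho_ja]=\tr[\rho_ja^2]=0,\qquad\tr[\rho_ja^\dagger a]=N,\qquad\tr[\rho_j(1+a^\dagger a)^s]\le M_s .
\]
\end{Def}

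Unless otherwise stated, the positive constants $C,c$ and those implied by $O(\cdot)$ depend only on $N_0$, on $(M_s)_s$, and on the exponents that appear in the statement at hand. They never depend on the number of modes or on the interferometer.

The Wick polynomials $W_{\mu\nu}$ of a mode $a$, and the moment series $F_X$ of an operator $X$, are defined by the formal identities
\[
e^{ua^\dagger}e^{wa}e^{-Nuw}=\sum_{\mu,\nu}\frac{u^\mu w^\nu}{\mu!\,\nu!}\,W_{\mu\nu},\qquad
F_X(u,w):=\sum_{\mu,\nu}\frac{u^\mu w^\nu}{\mu!\,\nu!}\tr[XW_{\mu\nu}] .
\]
Thus $F_X$ is the Taylor series of $\chi_X/\chi_\tau$ in the variables $u=z$ and $w=-z^*$. For a state $\rho$ with Gaussification $\tau$, the \emph{cumulants} $\kappa_{\mu\nu}(\rho)=\kappa_{\nu\mu}(\rho)^*$ are given by
\[
\log F_\rho(u,w)=\sum_{\mu+\nu\ge3}\frac{u^\mu w^\nu}{\mu!\,\nu!}\,\kappa_{\mu\nu}(\rho),
\]
and $\mu+\nu$ is called their order. The derivations $\partial X:=[X,a]$ and $\bar\partial X:=[a^\dagger,X]$ multiply $\chi_X$ by $z$ and $-z^*$, and hence $F_X$ by $u$ and $w$.

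Let $\Lambda_{\mu\nu}$ be the logarithmic mean of $N^\nu(N+1)^\mu$ and $N^\mu(N+1)^\nu$. Then
\begin{equation}\label{eq:wick}
\cJ_\tau(W_{\nu\mu})=\Lambda_{\mu\nu}\,\partial^\mu\bar\partial^\nu\tau,\qquad
\Lambda_{\mu\nu}=N^\nu(N+1)^\mu\int_0^1q^{(\mu-\nu)x}dx .
\end{equation}
Indeed, Wick's theorem gives $F_{\tau W_{\nu\mu}}=N^\nu(N+1)^\mu u^\mu w^\nu$. In particular, $X\mapsto F_X$ is injective on products of $\tau$ with a polynomial. Since $a\tau=q\tau a$, the operator $\partial^\mu\bar\partial^\nu\tau$ is such a product, whence $\tau W_{\nu\mu}=N^\nu(N+1)^\mu\partial^\mu\bar\partial^\nu\tau$. It remains to note that $\tau^{-x}W_{\nu\mu}\tau^x=q^{(\mu-\nu)x}W_{\nu\mu}$.

\subsection{Beam splitters and interferometers}

For an operator $X$ on $bR$ and an operator $Z$ on a further mode $a$, the quantum convolution with transmissivity $\lambda=\cos^2\vartheta$, where $\vartheta\in[0,\pi/2]$, is
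\[
X\boxplus_\lambda Z:=\tr_a\big[e^{\vartheta G}(X\otimes Z)e^{-\vartheta G}\big],\qquad G:=b^\dagger a-ba^\dagger .
\]
Its characteristic function is $\chi_X(\sqrt\lambda z,z')\chi_Z(\sqrt{1-\lambda}\,z)$. The thermal attenuators $\cN_t(\rho):=\rho\boxplus_{e^{-t}}\tau$ form a semigroup, and $\cN_t$ multiplies cumulants of order $r$ by $e^{-rt/2}$.

A choice of $k$ output modes of a passive $n$-mode interferometer is a $k\times n$ matrix $V$ with $VV^\dagger=I$. The modes are $\tilde a_l=\sum_jV_{lj}a_j$, and for the input $\rho_1\otimes\dots\otimes\rho_n$ their state $\sigma$ satisfies
\begin{equation}\label{eq:chi}
\chi_\sigma(z)=\prod_j\chi_{\rho_j}\big((V^\dagger z)_j\big).
\end{equation}
For admissible inputs $\sigma_G=\tk$. The quantity we study is
\[
D_V:=D(\sigma\|\tk)=k\,g(N)-S(\sigma).
\]
If the inputs are pure, $S(\sigma)$ is the entanglement entropy between the chosen modes and the others. We put
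\[
P:=V^\dagger V,\qquad p_j:=P_{jj},\qquad p:=\max_jp_j,\qquad\Delta_r:=\sum_{i,j}|P_{ij}|^r .
\]
Inputs with $p_j=0$ play no role and will be ignored. From $|P_{ij}|^2\le p_ip_j$ and $\sum_i|P_{ij}|^2=p_j$ we get
\begin{equation}\label{eq:Delta}
\sum_jp_j^r\le\Delta_r\le\sum_jp_j^{r-1}\qquad(r\ge2).
\end{equation}

The $j$-th input contributes to a single output mode, namely
\[
b_j:=p_j^{-1/2}\sum_lV_{lj}^*\tilde a_l=p_j^{-1/2}\sum_iP_{ji}a_i .
\]
The $k-1$ output modes orthogonal to it, denoted by $R_j$, do not involve $a_j$. By~\eqref{eq:chi},
\begin{equation}\label{eq:cum}
p_j^{(\mu+\nu)/2}\,\kappa_{\nu\mu}(\sigma_{b_j})=\sum_iP_{ji}^\mu P_{ij}^\nu\,\kappa_{\nu\mu}(\rho_i).
\end{equation}
Here $P_{ij}^\mu$ denotes a power of a matrix entry. More generally, a cumulant of any normalised output mode is bounded in modulus by the largest corresponding cumulant of the inputs. Moments are polynomials in cumulants, and conversely. Hence \emph{every output mode is admissible}, with moment bounds that depend only on $(M_s)_s$.

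\section{Main results}\label{sec:main}

\subsection{Dimension-free bounds in the quantum central limit theorem}

For $r\ge3$ define
\begin{equation}\label{eq:Q}
Q_r:=\frac12\sum_{\mu+\nu=r}\frac1{\mu!\,\nu!\,\Lambda_{\mu\nu}}\sum_{i,j}\kappa_{\mu\nu}(\rho_j)\,\kappa_{\mu\nu}(\rho_i)^*\,P_{ji}^\mu P_{ij}^\nu .
\end{equation}
The Schur product theorem shows that $Q_r\ge0$, and clearly $Q_r\le C\Delta_r$.

\begin{thm}[Entropic central limit theorem]\label{thm:main}
Let $\rho_1,\dots,\rho_n$ be admissible, and let $r_0\ge3$ be such that all their cumulants of order less than $r_0$ vanish (one may always take $r_0=3$). Fix $\delta\in(0,1/2)$ and an integer $L\ge r_0$. Then, for every $k$ and every $V$,
\begin{equation}\label{eq:main}
\Big|D_V-\sum_{r=r_0}^LQ_r\Big|\le C\,p^{\frac{r_0}2-1-\delta}\,D_V+C\sum_jp_j^L ,
\end{equation}
and
\begin{equation}\label{eq:upper}
D_V\le C\sum_{i,j}|P_{ij}|^{r_0} .
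\end{equation}
The constant $C$ is independent of $n$, $k$ and $V$.
\end{thm}

The proof is given in Section~\ref{sec:clt}.

\begin{rem}
The state $\rho^{\boxplus n}$ corresponds to $k=1$ and $P_{ij}=1/n$, in which case~\eqref{eq:upper} gives the rate $n^{-1}$ of~\cite{BM,BGM}. For real $V$ and identical centred non-Gaussian inputs, it is no restriction to assume a thermal Gaussification, as one can apply the same symplectic unitary to every mode.
\end{rem}

\subsection{Optimality and a criterion for joint thermalisation}

For identical phase-invariant inputs with a non-zero fourth cumulant, the single number $\Delta_4$ controls the distance from the thermal state from both sides.

\begin{thm}[Fourth-power law]\label{thm:fock}
Let all inputs equal a state $\rho$ that is diagonal in the Fock basis and has finite moments of all orders. Assume that its photon number has mean $N>0$ and variance $v\ne N(N+1)$, and put
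\[
c_\rho:=\frac18\Big(1-\frac v{N(N+1)}\Big)^2 ,
\]
so that $c_\rho=1/8$ for Fock states. Then, for $\delta\in(0,1/2)$ and all $n$, $k$, $V$,
\begin{gather}
|D_V-c_\rho\Delta_4|\le C\,p^{1-\delta}\Delta_4,\label{eq:sharp}\\
c\,\Delta_4\le D_V\le C\Delta_4,\label{eq:two}\\
\frac{\Delta_4}{\Delta_4+C}\le\frac12\|\sigma-\tk\|_1\le\sqrt{1-e^{-C\Delta_4}} .\label{eq:trace}
\end{gather}
The constants in the two lower bounds may also depend on $c_\rho$.
\end{thm}

Thus the trace distance tends to $0$ if and only if $\Delta_4\to0$, and to $1$ if and only if $\Delta_4\to\infty$. The proof is given in Section~\ref{sec:opt}.

\subsection{Applications to \texorpdfstring{$n$}{n}-splitters, boson sampling and quenches}

\begin{cor}[How many arms are thermal]\label{cor:arms}
Let $\rho$ be as in Theorem~\ref{thm:fock}, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] For any sequence of interferometers, $\|\sigma-\tk\|_1\to0$ forces $k=o(n^{3/4})$. Conversely, for Haar-random interferometers, $k=o(n^{3/4})$ implies $\E D_V\to0$.
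\item[(ii)] For a set $A\subseteq\mathbb Z_n$ of $k$ arms of the $n$-splitter, that is, $V_{lj}=n^{-1/2}e^{2\pi\mathrm ilj/n}$ with $l\in A$, one has $p=k/n$ and
\[
\Delta_4=n^{-2}\,\#\{(l_1,l_2,l_3,l_4)\in A^4:\ l_1+l_2=l_3+l_4\}.
\]
For $k$ consecutive arms, $\|\sigma-\tk\|_1\to0$ if and only if $k=o(n^{2/3})$.
\end{enumerate}
\end{cor}

The next result allows for empty input ports, although these are not covered by Definition~\ref{def:adm}.

\begin{cor}[Page curve of boson sampling]\label{cor:page}
Fix $f_0>0$. Send $n$ single photons into distinct ports of a Haar-random $m$-mode interferometer, with vacuum in the other ports and filling $f=n/m\ge f_0$. Let $\sigma$ be the state of the first $k$ output modes. Then
\[
\E S(\sigma)=\E S(\sigma_G)-(1+o(1))\,\frac{f^2}{2(1+f)^2}\Big(\frac{k^4}{n^3}+\frac{2k(k+1)}{n^2}\Big),
\]
where $o(1)$ tends to $0$ as $k/n\to0$, uniformly in $k$, $n$ and $m$.
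\end{cor}

Here $S(\sigma_G)=\tr g(U_0U_0^\dagger)$, where $U_0$ is the relevant $k\times n$ block of the interferometer. For $m=n$ this equals $2k\log2$. Taking $k=\lfloor xn\rfloor$ and letting $n\to\infty$, we see that at unit filling every limit point of $\E S(\sigma)/n$ equals
\[
2x\log2-\frac{x^4}8+o(x^4)\qquad(x\to0).
\]

\begin{cor}[Relaxation time of a block]\label{cor:quench}
Prepare every site of $\mathbb Z$ in the Fock state $|N\rangle$, $N\ge1$, and evolve with the Hamiltonian $-\sum_x(a_x^\dagger a_{x+1}+a_{x+1}^\dagger a_x)$. Let $\sigma(t)$ be the state of $k$ consecutive sites. There are constants $c,C>0$, depending only on $N$, such that
\[
c\,k\,(1+t/k)^{-3/2}\le D(\sigma(t)\|\tk)\le C\,k\,(1+t/k)^{-3/2}.
\]
The upper bound holds for all $k$ and $t\ge0$, and the lower bound for $k\ge C$ and $0\le t\le ck^3$. As $k\to\infty$, the trace distance $\frac12\|\sigma(t)-\tk\|_1$ tends to $0$ if $t/k^{5/3}\to\infty$, and to $1$ if $t/k^{5/3}\to0$.
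\end{cor}

The three corollaries are proved in Section~\ref{sec:app}.

\subsection{Two estimates on the entropy near a thermal mode}

The first ingredient of our proof says that the relative entropy pays for all the distances $H_{b_j}$ at once.

\begin{prop}[Dissipation]\label{prop:diss}
Let $\sigma$ be any state of the $k$ output modes with finite moments of all orders, and put $\sigma_t:=\cN_t^{\otimes k}(\sigma)$. Then
\[
\int_0^\infty\sum_jp_j\,H_{b_j}(\sigma_t)^2\,dt\le8\,D(\sigma\|\tk).
\]
\end{prop}

The second describes how the entropy responds to a perturbation of one mode that may be entangled with arbitrarily many others.

\begin{prop}[Linear response]\label{prop:resp}
Fix integers $K\ge3$ and $s\ge1$. Let $\sigma,\sigma'$ be finite-energy states of a mode $b$ and finitely many further modes $R$, such that $\sigma_R=\sigma'_R$ and the pair $\sigma_b,\sigma'_b$ is admissible. Suppose that
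\[
\Big\|\sigma'-\sigma-\sum_{3\le\mu+\nu\le K}\xi_{\mu\nu}\,\partial^\mu\bar\partial^\nu\sigma\Big\|_1\le\eta,\qquad|\xi_{\mu\nu}|\le\varepsilon,
\]
where the derivations act on $b$. Then, for every integer $d\ge2$,
\[
S(\sigma)-S(\sigma')\ge\re\sum_{3\le\mu+\nu\le K}\frac{\xi_{\mu\nu}\,\kappa_{\nu\mu}(\sigma_b)}{\Lambda_{\mu\nu}}-C\Big(\varepsilon\,d^KH_b(\sigma)^2+d\,\eta+(1+\varepsilon)d^{-s}\Big),
\]
with $C$ independent of $R$.
\end{prop}

\section{The entropy near a thermal mode: Proofs}\label{sec:entropy}

\subsection{Dissipation}

We follow the familiar route of bounding the entropy production from below by the Dirichlet form of $\sqrt\sigma$, and then using a spectral gap. The point is to apply the gap to one mode at a time.

\begin{proof}[Proof of Proposition~\ref{prop:diss}]
For an output mode $b$, define two maps on Hilbert--Schmidt operators by
\[
A_bX:=\sqrt{N+1}\,bX-\sqrt N\,Xb,\qquad A'_bX:=\sqrt{N+1}\,Xb^\dagger-\sqrt N\,b^\dagger X .
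\]
Note that $A'_b\sqrt\sigma=(A_b\sqrt\sigma)^\dagger$. Put $\mathcal F(\sigma):=\sum_l\|A_{\tilde a_l}\sqrt\sigma\|_2^2$. Since $A_b$ is linear in $b$ and $VV^\dagger=I$, we also have $\mathcal F(\sigma)=\sum_jp_j\|A_{b_j}\sqrt\sigma\|_2^2$.

Left multiplication by $b$ and right multiplication by $b^\dagger$ are the annihilation operators of two independent modes, and $A_b,A'_b$ are obtained from them by two-mode squeezing. This is the Araki--Woods representation~\cite{AW}. Their joint kernel consists of the operators $\sqrt\tau\otimes Y$, with $Y$ acting on the remaining modes $R$, and the associated number operator is at least $1$ on its orthogonal complement. The projection of $\sqrt\sigma$ onto the kernel has $Y=\tr_b[\tau^{1/4}\sqrt\sigma\,\tau^{1/4}]$, which is positive and non-zero. Therefore $1-\|Y\|_2^2\le2\|A_b\sqrt\sigma\|_2^2$. Put $\hat Y=Y/\|Y\|_2$. By monotonicity of the Hellinger distance, $\|\sqrt{\sigma_R}-\hat Y\|_2\le\|\sqrt\sigma-\sqrt\tau\otimes\hat Y\|_2$, and so
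\[
H_b(\sigma)^2\le4\|\sqrt\sigma-\sqrt\tau\otimes\hat Y\|_2^2=8(1-\|Y\|_2)\le16\|A_b\sqrt\sigma\|_2^2 .
\]
Summing over the modes $b_j$ gives
\begin{equation}\label{eq:gap}
\sum_jp_jH_{b_j}(\sigma)^2\le16\,\mathcal F(\sigma).
\end{equation}

Next, introduce environment modes $e_1,\dots,e_k$, and let $\Omega=e^{\vartheta G}(\sigma\otimes\tk)e^{-\vartheta G}$, where $G=\sum_l(\tilde a_l^\dagger e_l-\tilde a_le_l^\dagger)$ and $\cos^2\vartheta=e^{-t}$. The first marginal of $\Omega$ is $\sigma_t$, and $G$ commutes with $\tk\otimes\tk$. Hence, by~\eqref{eq:hell},
\begin{equation}\label{eq:drop}
D(\sigma\|\tk)-D(\sigma_t\|\tk)=D(\Omega\|\sigma_t\otimes\tk)\ge\big\|\sqrt\Omega-\sqrt{\sigma_t}\otimes\sqrt{\tk}\big\|_2^2 .
\end{equation}
Put $Z_l:=N^{-1/2}e_l\sqrt{\tk}=(N+1)^{-1/2}\sqrt{\tk}\,e_l$. The operators $\sqrt{\tk}$, $Z_l$, $Z_l^\dagger$ are orthonormal. As $\sigma$ has finite moments, we may expand in Hilbert--Schmidt norm:
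\[
\sqrt\Omega=\sqrt\sigma\otimes\sqrt{\tk}-\vartheta\sum_l\Big(A'_{\tilde a_l}\sqrt\sigma\otimes Z_l+A_{\tilde a_l}\sqrt\sigma\otimes Z_l^\dagger\Big)+o(\vartheta).
\]
Keeping only the components along $Z_l$ and $Z_l^\dagger$, and using $\vartheta^2=t+o(t)$, we see that~\eqref{eq:drop} is at least $2t\mathcal F(\sigma)+o(t)$. The same argument applies with $\sigma_t$ in place of $\sigma$. The non-negative, non-increasing function $t\mapsto D(\sigma_t\|\tk)$ therefore has derivative at most $-2\mathcal F(\sigma_t)$ almost everywhere. Thus $2\int_0^\infty\mathcal F(\sigma_t)\,dt\le D(\sigma\|\tk)$, and~\eqref{eq:gap} concludes the proof.
\end{proof}

\subsection{Linear response}

We start with a matrix inequality. It is essential that the loss in it is only logarithmic in the ratio of the two states.

\begin{lemma}\label{lem:matrix}
Let $\omega,\gamma$ be positive definite density matrices with $e^{-\ell}\gamma\le\omega\le e^\ell\gamma$, where $\ell\ge1$. Put $\Xi=\log\omega-\log\gamma$ and $H=\|\sqrt\omega-\sqrt\gamma\|_2$. If $X$, $Y$, $X'=\gamma^{-1/2}X\gamma^{1/2}$ and $Y'=\gamma^{1/2}Y\gamma^{-1/2}$ are contractions, then
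\[
\Big|\tr[X\omega Y\,\Xi]-\tr\big[\cJ_\gamma^{-1}(X\gamma Y)\,(\omega-\gamma)\big]\Big|\le C\ell\,(H^2+e^{-\ell}),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Operator monotonicity of the logarithm gives $\|\Xi\|\le\ell$. Let $(\omega_i,\phi_i)$ and $(\gamma_j,\psi_j)$ be the eigenvalues and eigenvectors of the two states. Following Nussbaum and Szko{\l}a~\cite{NS}, consider the random variable $x$ that equals $\omega_i/\gamma_j$ with probability $\gamma_j|\langle\phi_i|\psi_j\rangle|^2$. Then
\[
\E(\sqrt x-1)^2=H^2,\qquad\E\log^2x=\|\Xi\sqrt\gamma\|_2^2,\qquad\E(x-1-\log x)=D(\gamma\|\omega),
\]
and $\E x^{-1}=\tr[\gamma^2\omega^{-1}]\le e^\ell$. For $x\ge e^{-4\ell}$ we have $\log^2x\le C\ell^2(\sqrt x-1)^2$ and $x-1-\log x\le C\ell(\sqrt x-1)^2$. For $x<e^{-4\ell}$ both left-hand sides are at most $Cx^{-1/2}\le Ce^{-2\ell}x^{-1}$. Hence
\begin{equation}\label{eq:NS}
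\|\Xi\sqrt\gamma\|_2^2\le C\ell^2(H^2+e^{-\ell}),\qquad D(\gamma\|\omega)\le C\ell(H^2+e^{-\ell}).
\end{equation}
With $\zeta=\sqrt\omega-\sqrt\gamma$ we can write $X(\omega-\gamma)Y=X\zeta Y'\sqrt\gamma+\sqrt\gamma X'\zeta Y+X\zeta^2Y$. It follows that
\[
\big|\tr[X(\omega-\gamma)Y\,\Xi]\big|\le2H\|\Xi\sqrt\gamma\|_2+\ell H^2\le C\ell(H^2+e^{-\ell}).
\]
It remains to linearise $\Xi$ in $\tr[X\gamma Y\,\Xi]$. By operator concavity of the logarithm, $Z:=\cJ_\gamma^{-1}(\omega-\gamma)-\Xi$ is positive semi-definite. Consequently
\[
\big|\tr[X\gamma YZ]\big|=\big|\tr[X'Y'\sqrt\gamma Z\sqrt\gamma]\big|\le\tr[\gamma Z]=D(\gamma\|\omega),
\]
and we conclude by~\eqref{eq:NS}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:resp}]
Write $H=H_b(\sigma)$, and let $O(d^{-\infty})$ denote a quantity that is $O(d^{-s'})$ for every $s'$.

\smallskip\noindent\emph{Step 1: truncation of $R$.} Apply to $R$ the channel that tests whether the photon number is below some threshold, and resets $R$ to the vacuum if it is not. This preserves the hypotheses and the marginals on $b$, and increases neither $H$ nor the energy. The entropies converge as the threshold grows. We may therefore assume that $R$ is finite-dimensional and, restricting to a support, that $\sigma_R$ is positive definite.

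\smallskip\noindent\emph{Step 2: truncation of $b$.} Let $\Pi$ project onto the first $d$ Fock states of $b$, and set
\[
\gamma:=\frac{\Pi\tau}{\tr[\Pi\tau]}\otimes\sigma_R,\qquad
\omega:=(1-e^{-d})\Big(\Pi\sigma\Pi+|0\rangle\langle0|\otimes\tr_b[(I-\Pi)\sigma]\Big)+e^{-d}\gamma .
\]
Define $\omega'$ from $\sigma'$ in the same way. All these states have marginal $\sigma_R$. Since $\|(I-\Pi)(1+b^\dagger b)^{-s'}\|\le d^{-s'}$, the differences $\omega-\sigma$, $\omega'-\sigma'$ and $\gamma-\tau\otimes\sigma_R$ are $O(d^{-\infty})$ in every Sobolev norm.

For a word $X$ of length at most $K$, let $X_d$ be the same word in $\Pi b\Pi$ and $\Pi b^\dagger\Pi$. Both are weighted shifts that multiply the norm of the Fock state $|i\rangle$ by at most $(i+K)^{K/2}$, and they agree for $i<d-K$. Hence, for any two such words,
\begin{equation}\label{eq:words}
\|X_d\,\omega\,Y_d-X\sigma Y\|_1+\|X_d\,\gamma\,Y_d-X(\tau\otimes\sigma_R)Y\|_1=O(d^{-\infty}).
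\end{equation}
From now on we work on the range of $\Pi$. As $b$ is now $d$-dimensional, we have $e^{-d}\gamma\le\omega\le d\,\Pi\otimes\sigma_R\le d(1-q)^{-1}q^{-d}\gamma$. Thus Lemma~\ref{lem:matrix} applies with some $\ell$ between $d$ and $Cd$.

\smallskip\noindent\emph{Step 3: the tangent inequality.} Expand the commutators as $\partial^\mu\bar\partial^\nu Z=\sum^{(\mu\nu)}\pm XZY$, a sum over pairs of words of total length $\mu+\nu$. With $\Xi=\log\omega-\log\gamma$,
\begin{align*}
S(\sigma)-S(\sigma')&\overset1=D(\omega'\|\gamma)-D(\omega\|\gamma)+O(d^{-\infty})\\
&\overset2\ge\tr[(\omega'-\omega)\Xi]+O(d^{-\infty})\\
&\overset3=\re\sum_{\mu,\nu}\xi_{\mu\nu}{\sum}^{(\mu\nu)}\pm\tr[X_d\,\omega\,Y_d\,\Xi]+O(d\eta)+(1+\varepsilon)\,O(d^{-\infty}).
\end{align*}
In~1 we used~\eqref{eq:winter} and the identity $\tr[(\omega'-\omega)\log\gamma]=(\log q)\tr[(\omega'-\omega)b^\dagger b]$, whose right-hand side is $O(d^{-\infty})$. In~2 we dropped the term $D(\omega'\|\omega)\ge0$. In~3 we used the hypothesis, \eqref{eq:words}, and $\|\Xi\|\le Cd$.

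\smallskip\noindent\emph{Step 4: the linear term.} Conjugation by $\gamma^x$ multiplies a word $X_d$ by a power of $q$, the same by which conjugation by $\tau^x$ multiplies $X$. Also $\|X_d\|\|Y_d\|\le d^{K/2}$, and $\|\sqrt\omega-\sqrt\gamma\|_2\le H+O(d^{-\infty})$ by~\eqref{eq:hell}. After rescaling the words, Lemma~\ref{lem:matrix} gives
\[
\tr[X_d\,\omega\,Y_d\,\Xi]=\tr\big[\cJ_\gamma^{-1}(X_d\gamma Y_d)(\omega-\gamma)\big]+O(d^KH^2)+O(d^{-\infty}).
\]
By the same conjugation rule, there is a number $\alpha_{XY}$, depending only on $q$ and on the words, such that $\cJ_\gamma(\alpha_{XY}X_dY_d)=X_d\gamma Y_d$ and $\cJ_\tau(\alpha_{XY}XY)=X\tau Y$. By~\eqref{eq:words}, the trace on the right-hand side equals $\alpha_{XY}\tr[XY(\sigma_b-\tau)]+O(d^{-\infty})$. Now $\cJ_\tau$ multiplies Fock matrix elements by non-zero numbers, so~\eqref{eq:wick} shows that $\sum^{(\mu\nu)}\pm\alpha_{XY}XY=W_{\nu\mu}/\Lambda_{\mu\nu}$. As $\tr[\tau W_{\nu\mu}]=0$, we have proved the claim with $\tr[\sigma_bW_{\nu\mu}]$ in place of $\kappa_{\nu\mu}(\sigma_b)$.

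Finally, put $\gamma_0=\tau\otimes\sigma_R$ and $\zeta=\sqrt\sigma-\sqrt{\gamma_0}$, so that $\sigma-\gamma_0=\zeta\sqrt\sigma+\sqrt{\gamma_0}\,\zeta$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:momH}
\big|\tr[\sigma_bW_{\mu\nu}]\big|\le C\,H_b(\sigma)\qquad(1\le\mu+\nu\le K).
\end{equation}
Expanding $\log F_{\sigma_b}$, we obtain $\kappa_{\nu\mu}(\sigma_b)=\tr[\sigma_bW_{\nu\mu}]+O(H^2)$, which completes the proof.
\end{proof}

\section{Dimension-free bounds: Proofs}\label{sec:clt}

\noindent\textbf{Outline of this section.} We give each input its own time parameter and let it relax to $\tau$. Proposition~\ref{prop:resp} shows that a short step in one parameter changes the relative entropy and the quadratic form~\eqref{eq:Q} by nearly the same amount. We then add up all the steps. A small random offset of the parameters lets us evaluate all the errors along one trajectory of the semigroup, where Proposition~\ref{prop:diss} controls their sum. Working with finite steps also avoids differentiating the entropy at states that are not faithful.

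\subsection{Preliminary steps}

\begin{lemma}\label{lem:bs}
Let $\omega$ be a state of $bR$ and $Z$ a single-mode operator, both with all Sobolev norms finite. If $F_Z$ has no terms of degree at most $K$, then
\[
\|\omega\boxplus_{1-\lambda}Z\|_1\le C\lambda^{(K+1)/2}\qquad(0\le\lambda\le1),
\]
where $C$ depends only on $K$ and on bounds for those norms.
\end{lemma}

\begin{proof}
The map $\vartheta\mapsto e^{\vartheta G}(\omega\otimes Z)e^{-\vartheta G}$ is smooth in trace norm. Its $r$-th derivative is unitarily conjugate to $\operatorname{ad}_G^r(\omega\otimes Z)$, which is a sum of $4^r$ terms $\pm X\omega Y\otimes X'ZY'$. In each term, both pairs of words have total length $r$. The trace norm of such a term is bounded in terms of Sobolev norms. For $r\le K$ its partial trace vanishes, because $Y'X'$ is a combination of Wick polynomials of degree at most $K$. The claim follows from Taylor's theorem, since $\vartheta=\arcsin\sqrt\lambda\le\frac\pi2\sqrt\lambda$.
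\end{proof}

For the rest of this section we work under the hypotheses of Theorem~\ref{thm:main}, and set
\[
\alpha:=\frac{r_0}2-1-\delta>0,\qquad K:=4L+8,\qquad h_j:=p_j^{L+2} .
\]
For $\bt\in[0,\infty]^n$, let $\sigma_\bt$ be the output state for the inputs $\cN_{t_j}(\rho_j)$. These inputs are admissible uniformly in $\bt$. Let $\cD(\bt):=D(\sigma_\bt\|\tk)$, let $\cQ(\bt)$ be the value of $\sum_{r=r_0}^KQ_r$ for these inputs, and put
\[
\cE(\bt):=\cD(\bt)-\cQ(\bt),\qquad H_j(\bt):=H_{b_j}(\sigma_\bt).
\]
All these functions are continuous, and $H_j^2\le2$. With $\one=(1,\dots,1)$, equation~\eqref{eq:chi} gives
\begin{equation}\label{eq:flow}
\sigma_{\bt+t\one}=\cN_t^{\otimes k}(\sigma_\bt).
\end{equation}

\subsection{Changing one input}

\begin{lemma}\label{lem:step}
Let $\bt,\bt',\bt''$ agree in all coordinates except the $j$-th.
\begin{enumerate}
\item[(a)] If $t_j,t'_j,t''_j$ lie in an interval of length $h_j$, then $|\cQ(\bt')-\cQ(\bt)|\le Ch_j$ and
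\[
|\cE(\bt')-\cE(\bt)|\le Ch_j\Big(p_j^{1+\alpha}H_j(\bt'')^2+p_j^{L+1}\Big).
\]
\item[(b)] If $t_j,t'_j\in[t,\infty]$, then $|\cE(\bt')-\cE(\bt)|\le Ce^{-t/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma,\sigma'$ for the outputs at $\bt,\bt'$, and $\rho,\rho'$ for the corresponding $j$-th inputs. The two outputs have the same marginal on $R_j$. Put $h=h_j$ and
\[
\theta_{\mu\nu}:=\frac{\kappa_{\mu\nu}(\rho')-\kappa_{\mu\nu}(\rho)}{\mu!\,\nu!},\qquad\xi_{\mu\nu}:=p_j^{(\mu+\nu)/2}\theta_{\mu\nu} .
\]
All sums below run over $r_0\le\mu+\nu\le K$. Expanding the quadratic form~\eqref{eq:Q} and using~\eqref{eq:cum}, we find
\begin{equation}\label{eq:dQ}
\cQ(\bt')-\cQ(\bt)=\re\sum\frac{\xi_{\mu\nu}\,\kappa_{\nu\mu}(\sigma_{b_j})}{\Lambda_{\mu\nu}}+O\big(\max|\theta_{\mu\nu}|^2\big).
\end{equation}

(a) Here $\theta_{\mu\nu}=O(h)$, which gives the bound on $\cQ$. Choose the basis of output modes so that $b_j$ is the first one. The $j$-th column of $V$ is then $(\sqrt{p_j},0,\dots,0)^{\mathsf T}$. If $p_j<1$, deleting this column and normalising the first row gives another matrix with orthonormal rows. Let $\omega$ be its output state for the remaining inputs. If $p_j=1$, let $\omega=\tau\otimes\sigma_{R_j}$. In both cases the first mode of $\omega$ has bounded moments, and
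\[
\sigma=\omega\boxplus_{1-p_j}\rho,\qquad\sigma'=\omega\boxplus_{1-p_j}\rho' .
\]
The coefficients $\tilde\theta_{\mu\nu}$ of the series $F_{\rho'}/F_\rho-1$ satisfy $\tilde\theta_{\mu\nu}=\theta_{\mu\nu}+O(h^2)$. By construction, the moment series of $Z=\rho'-\rho-\sum\tilde\theta_{\mu\nu}\partial^\mu\bar\partial^\nu\rho$ has no terms of degree at most $K$. Comparing characteristic functions shows that $\omega\boxplus_{1-p_j}\partial^\mu\bar\partial^\nu\rho=p_j^{(\mu+\nu)/2}\partial^\mu\bar\partial^\nu\sigma$. Since $p_j^{K/2}=h^2$, Lemma~\ref{lem:bs} yields
\begin{equation}\label{eq:expand}
\Big\|\sigma'-\sigma-\sum\xi_{\mu\nu}\partial^\mu\bar\partial^\nu\sigma\Big\|_1\le Ch^2 .
\end{equation}

We now apply Proposition~\ref{prop:resp} with $\varepsilon=Chp_j^{r_0/2}$, $\eta=Ch^2$, $d=\lceil2p_j^{-\delta/K}\rceil$ and $s=\lceil K^2/\delta\rceil$. With these choices $d^K\le Cp_j^{-\delta}$, $d\le3/p_j$ and $d^{-s}\le h^2$. We have $\cD(\bt')-\cD(\bt)=S(\sigma)-S(\sigma')$, and the linear term is the same as in~\eqref{eq:dQ}. Therefore
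\[
\cE(\bt')-\cE(\bt)\ge-Ch\Big(p_j^{1+\alpha}H_j(\bt)^2+p_j^{L+1}\Big).
\]
Applied to $\bt$ and $\bt''$, the estimate~\eqref{eq:expand} gives $\|\sigma_\bt-\sigma_{\bt''}\|_1\le Ch$. Thus $H_j(\bt)^2\le2H_j(\bt'')^2+Ch$ by~\eqref{eq:hell}, and we may replace $H_j(\bt)$ by $H_j(\bt'')$. Exchanging $\bt$ and $\bt'$ gives the opposite inequality.

(b) Here $\theta_{\mu\nu}=O(e^{-3t/2})$, so~\eqref{eq:dQ} takes care of $\cQ$. Lemma~\ref{lem:bs}, applied with Taylor order $2$ to $\cN_{t_j}(\rho_j)-\tau=\tau\boxplus_{1-e^{-t_j}}(\rho_j-\tau)$ and likewise for $t_j'$, gives $\|\sigma-\sigma'\|_1\le\|\rho-\rho'\|_1\le Ce^{-3t/2}$. The bound on $\cD$ then follows from~\eqref{eq:winter}.
\end{proof}

\subsection{Summing over the inputs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\by$ be uniformly distributed on $\prod_j[0,h_j]$, and set $\Phi(t):=\E\,\cE(\by+t\one)$. As $\cE(\infty,\dots,\infty)=0$, Lemma~\ref{lem:step}(b) shows that $\Phi(t)\to0$ as $t\to\infty$. Being the average of a continuous function over a moving box, $\Phi$ is continuously differentiable, and
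\[
\Phi'(t)=\sum_j\frac1{h_j}\,\E\Big[\cE(\by+t\one)\big|_{y_j=h_j}-\cE(\by+t\one)\big|_{y_j=0}\Big].
\]
Put $T_j:=(4L+4)\log(1/p_j)$. For $t\le T_j$ we bound the $j$-th term by Lemma~\ref{lem:step}(a), with $\bt''=\by+t\one$. For $t>T_j$ we use Lemma~\ref{lem:step}(b). Since $T_jp_j^{L+1}\le Cp_j^L$ and $h_j^{-1}\int_{T_j}^\infty e^{-t/2}dt=2p_j^L$, integration gives
\[
|\Phi(0)|\le C\sum_jp_j^{1+\alpha}I_j+C\sum_jp_j^L,\qquad I_j:=\int_0^{T_j}\E\,H_j(\by+t\one)^2\,dt .
\]
Moving from $\mathbf 0$ to $\by$ one coordinate at a time, we see from Lemma~\ref{lem:step}(a) that $\cE$ and $\cQ$, and hence also $\cD$, change by at most $C\sum_jh_j$. Consequently
\begin{equation}\label{eq:close1}
|D_V-\cQ(\mathbf 0)|\le C\sum_jp_j^{1+\alpha}I_j+C\sum_jp_j^L .
\end{equation}
On the other hand, Proposition~\ref{prop:diss} applied to $\sigma_\by$, together with~\eqref{eq:flow}, shows that
\begin{equation}\label{eq:close2}
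\sum_jp_jI_j\le8\,\E\,\cD(\by)\le8D_V+C\sum_jp_j^L .
\end{equation}
By~\eqref{eq:Delta}, each $Q_r$ with $L<r\le K$ is at most $C\sum_jp_j^L$. Inserting~\eqref{eq:close2} into~\eqref{eq:close1} thus proves~\eqref{eq:main}.

To prove~\eqref{eq:upper}, take $L=r_0$ and a threshold $p_*\in(0,1)$. In~\eqref{eq:close1}, we use~\eqref{eq:close2} for the indices with $p_j\le p_*$. For the others we use $p_jI_j\le2p_jT_j\le C\le C(p_j/p_*)^L$. This gives
\[
D_V\le\cQ(\mathbf 0)+Cp_*^\alpha D_V+Cp_*^{-L}\sum_jp_j^L .
\]
Choose $p_*$ so that $Cp_*^\alpha\le1/2$. Since $D_V$ is finite, the middle term can be absorbed into the left-hand side. The other two terms are $O(\Delta_{r_0})$.
\end{proof}

\section{Optimality: Proofs}\label{sec:opt}

\begin{proof}[Proof of Theorem~\ref{thm:fock}]
Phase invariance implies that $\kappa_{\mu\nu}(\rho)=0$ unless $\mu=\nu$. Moreover
\[
\kappa:=\kappa_{22}(\rho)=\tr[\rho\,a^{\dagger2}a^2]-2N^2=v-N(N+1)\ne0,\qquad\Lambda_{22}=N^2(N+1)^2 .
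\]
Hence $Q_4=c_\rho\Delta_4$ and $Q_5=0$. Theorem~\ref{thm:main} with $r_0=4$ and $L=5$ gives $D_V\le C\Delta_4$ and
\begin{equation}\label{eq:five}
|D_V-c_\rho\Delta_4|\le Cp^{1-\delta}D_V+C\sum_jp_j^5 .
\end{equation}
Since $\sum_jp_j^5\le p\Delta_4$, this proves~\eqref{eq:sharp}.

For the lower bound in~\eqref{eq:two}, let $\sigma_t=\cN_t^{\otimes k}(\sigma)$. The fourth cumulant $\kappa_{22}$ of an admissible mode equals the mean of $W_{22}$. By~\eqref{eq:momH} and~\eqref{eq:cum},
\[
C\,H_{b_j}(\sigma_t)\ge|\kappa|e^{-2t}p_j^{-2}\sum_i|P_{ij}|^4\ge|\kappa|e^{-2t}p_j^2 .
\]
Proposition~\ref{prop:diss} now gives $\kappa^2\sum_jp_j^5\le CD_V$. Together with~\eqref{eq:five}, this shows that $D_V\ge c\Delta_4$.

The upper bound in~\eqref{eq:trace} follows from~\eqref{eq:hell} and the Fuchs--van de Graaf inequality, which implies $\frac14\|\omega-\gamma\|_1^2\le1-(\tr\sqrt\omega\sqrt\gamma)^2$. For the lower bound we measure the output observable $T:=\sum_jp_j^2W_{22}(b_j)$. It preserves the photon number and is Hermitian on each sector. The generating function of the Wick polynomials factorises over the inputs, so
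\[
T=\sum_{\mathbf i}T_{\mathbf i}W_{\mathbf i},\qquad T_{\mathbf i}=\sum_jP_{i_1j}P_{i_2j}P_{ji_3}P_{ji_4},\qquad\sum_{\mathbf i}|T_{\mathbf i}|^2=\Delta_4 .
\]
Here $\mathbf i=(i_1,\dots,i_4)$ and $W_{\mathbf i}=\prod_lW_{\mu_l\nu_l}(a_l)$, where $\mu_l$ and $\nu_l$ count the occurrences of $l$ in $(i_1,i_2)$ and in $(i_3,i_4)$.

Consider either of the inputs $\rho^{\otimes n}$ and $\tau^{\otimes n}$. Unless all four indices coincide, every non-trivial factor of $W_{\mathbf i}$ has mean zero. Thus the two means of $T$ are $\kappa\Delta_4$ and $0$. For the same reason, $W_{\mathbf i}$ and $W_{\mathbf i'}$ are uncorrelated unless $\mathbf i$ and $\mathbf i'$ have the same set of entries. Each set arises from at most $4^4$ tuples, so both variances of $T$ are at most $C\Delta_4$. Let $\pi_1,\pi_0$ be the two outcome distributions, and put $x_0=\kappa\Delta_4/2$. By the Cauchy--Schwarz inequality,
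\[
\kappa^2\Delta_4^2=\Big(\int(x-x_0)\,d(\pi_1-\pi_0)\Big)^2\le\|\pi_1-\pi_0\|_1\Big(C\Delta_4+\tfrac12\kappa^2\Delta_4^2\Big).
\]
As $\|\pi_1-\pi_0\|_1\le\|\sigma-\tk\|_1$, the proof is complete.
\end{proof}

\section{Applications: Proofs}\label{sec:app}

\subsection{Random interferometers and the \texorpdfstring{$n$}{n}-splitter}

Let $P$ be a uniformly random projector of rank $k<n$, with $n\ge3$. Then $p_j$ has the law $\mathrm{Beta}(k,n-k)$. The rest of the $j$-th column has squared norm $p_j(1-p_j)$ and an independent uniform direction. So for $i\ne j$ we have $|P_{ij}|^2=p_j(1-p_j)B$, with an independent variable $B\sim\mathrm{Beta}(1,n-2)$. The moments of the beta law give
\begin{equation}\label{eq:haar}
\E\Delta_4=\frac{k(k+1)\big[n(k+2)(k+3)+2(n-k)(n-k+1)\big]}{n(n+1)(n+2)(n+3)}=(1+o(1))\Big(\frac{k^4}{n^3}+\frac{2k(k+1)}{n^2}\Big)
\end{equation}
as $k/n\to0$. They also give $\E p_j^8\le C(k/n)^8$, and $\E|P_{ij}|^8\le Ck^4/n^8$ for $i\ne j$. By Minkowski's inequality, in the same regime,
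\begin{equation}\label{eq:ui}
(\E\Delta_4^2)^{1/2}\le C\,\E\Delta_4 .
\end{equation}
Finally, for fixed $\varepsilon>0$ and $k/n\le\varepsilon/2$, the probability that $p_j>\varepsilon$ is exponentially small in $n$. Hence $p\to0$ in probability as $k/n\to0$.

\begin{proof}[Proof of Corollary~\ref{cor:arms}]
Since $\sum_jp_j=k$, convexity gives $\Delta_4\ge\sum_jp_j^4\ge k^4/n^3$. Part~(i) follows from this, from~\eqref{eq:haar} and from Theorem~\ref{thm:fock}. In part~(ii) we have $P_{ij}=n^{-1}\sum_{l\in A}e^{2\pi\mathrm il(j-i)/n}$, and the formula for $\Delta_4$ follows from the orthogonality of characters. For $k\le n/2$ consecutive arms the number of quadruples is $(2k^3+k)/3$, while larger $k$ are excluded by~(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:page}]
The idea is to regard the empty ports as an almost uniform loss. It suffices to argue along an arbitrary sequence with $k/n\to0$. Write $U_0=\Gamma^{1/2}V$, where $\Gamma=U_0U_0^\dagger\le I$ is almost surely invertible and $VV^\dagger=I$. By unitary invariance, $P=V^\dagger V$ is uniformly random.

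Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Gamma$. This matrix is distributed as $(ZZ^\dagger)^{-1/2}Z_0Z_0^\dagger(ZZ^\dagger)^{-1/2}$, where $Z$ is a $k\times m$ standard complex Gaussian matrix and $Z_0$ consists of its first $n$ columns. As $k/n\to0$, both $\|ZZ^\dagger/m-I\|$ and $\|Z_0Z_0^\dagger/n-I\|$ tend to $0$ in probability~\cite{Vershynin}. Hence $\lambda_\pm-f\to0$ in probability.

Let $\sigma^{(\lambda)}$ be the output of $V$ when every input equals $\rho_\lambda=(1-\lambda)|0\rangle\langle0|+\lambda|1\rangle\langle1|$, and let $D^{(\lambda)}$ be its relative entropy to its Gaussification. The normally ordered characteristic functions of $\sigma$ and $\sigma^{(\lambda)}$ are
\[
\prod_j\Big(1-|(V^\dagger\Gamma^{1/2}z)_j|^2\Big)\qquad\text{and}\qquad\prod_j\Big(1-\lambda|(V^\dagger z)_j|^2\Big).
\]
Thus the pure-loss channel with transmissivity matrix $\Gamma/\lambda_+$ maps $\sigma^{(\lambda_+)}$ to $\sigma$, and the one with matrix $\lambda_-\Gamma^{-1}$ maps $\sigma$ to $\sigma^{(\lambda_-)}$. These channels commute with Gaussification. Data processing and~\eqref{eq:two} give
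\[
D^{(\lambda_-)}\le D(\sigma\|\sigma_G)\le D^{(\lambda_+)}\le D^{(1)}\le C\Delta_4 .
\]
We have $c_{\rho_\lambda}=\lambda^2/(2(1+\lambda)^2)$, and the constant in~\eqref{eq:sharp} is uniform in $\lambda\in[f_0/2,1]$. Therefore the bounded random variable $D(\sigma\|\sigma_G)/\Delta_4-c_{\rho_f}$ tends to $0$ in probability, and hence in mean square. By the Cauchy--Schwarz inequality and~\eqref{eq:ui}, $\E D(\sigma\|\sigma_G)=(c_{\rho_f}+o(1))\,\E\Delta_4$. We conclude by~\eqref{eq:haar}.
\end{proof}

\subsection{The free bosonic chain}

\begin{proof}[Proof of Corollary~\ref{cor:quench}]
Let $\mathsf h$ be the one-particle Hamiltonian on $\ell^2(\mathbb Z)$. The matrix $V$ consists of the rows $1,\dots,k$ of $e^{-\mathrm it\mathsf h}$, and now has infinitely many columns. The bounds~\eqref{eq:two} and~\eqref{eq:trace} remain valid. Indeed, keeping finitely many columns and orthonormalising the rows gives matrices that converge to $V$ in Hilbert--Schmidt norm. Then $\Delta_4$ converges, and the characteristic functions~\eqref{eq:chi} converge pointwise. So the states converge in trace norm (see~\cite[Section~3]{BDLR}), and their entropies converge because the energy is fixed. It thus suffices to prove the two asserted bounds for $\Delta_4$.

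\smallskip\noindent\emph{Upper bound.} By~\eqref{eq:Delta}, $\Delta_4\le\sum_jp_j^3\le k$, which settles the case $t\le k$. For larger $t$ we use $|V_{xj}|=|J_{x-j}(2t)|$ and the standard uniform estimate on Bessel functions~\cite{Krasikov,Landau}
\[
J_l(2t)^2\le C\,t^{-1/2}\big(1+\big||l|-2t\big|\big)^{-1/2}\qquad(l\in\mathbb Z,\ t\ge1).
\]
Summing over $x=1,\dots,k$ gives $p_j\le Ckt^{-1/2}\sum_\pm(k+|j\pm2t|)^{-1/2}$. Hence $\sum_jp_j^3\le Ck^{5/2}t^{-3/2}$.

\smallskip\noindent\emph{Lower bound.} We test $P$ on wave packets of maximal velocity, which disperse slowly. Let $\mathsf x$ be the position operator and $\mathsf S$ the shift. Multiplying the basis vectors by suitable powers of $\mathrm i$, which does not change $|P_{ij}|$, we may assume that
\[
\mathsf x(t):=e^{\mathrm it\mathsf h}\,\mathsf x\,e^{-\mathrm it\mathsf h}=\mathsf x+t(\mathsf S+\mathsf S^\dagger).
\]
For integers $y$ and $w\ge2$, let $\phi_y$ be the unit vector proportional to $\sin^4(\pi(x-y)/w)$ on $B_y=\{y,\dots,y+w-1\}$ and zero elsewhere. Its entries are $O(w^{-1/2})$, and $\|(2-\mathsf S-\mathsf S^\dagger)\phi_y\|=O(w^{-2})$. Take $w=\lceil C_1\sqrt{1+t/k}\,\rceil$ with $C_1$ a large constant. For $k\ge C$ and $t\le ck^3$ we then have
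\[
\|(\mathsf x(t)-y-2t)\phi_y\|\le w+O(tw^{-2})\le k/10 .
\]
Now $P$ is the spectral projector of $\mathsf x(t)$ for $\{1,\dots,k\}$. If $y+2t\in[k/3,2k/3]$, the inequalities of Chebyshev and H\"older give
\[
\frac12\le\langle\phi_y|P|\phi_y\rangle\le\frac Cw\sum_{i,j\in B_y}|P_{ij}|\le Cw^{1/2}\Big(\sum_{i,j\in B_y}|P_{ij}|^4\Big)^{1/4}.
\]
There are at least $ck/w$ disjoint intervals $B_y$ of this kind. Therefore $\Delta_4\ge ckw^{-3}\ge ck(1+t/k)^{-3/2}$.
\end{proof}

\end{document}
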